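# Adaptive compression in real time: spurious relaxation in discretized Hartree–Fock-like dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adaptively compressed exchange operator generates the exact time evolution if it is rebuilt continuously. We ask what happens when it is rebuilt only at discrete times. For spatially discretized equations, propagated exactly between updates, we show that the resulting unitary evolution acts as an energy minimizer. In the linear case, with negative definite exchange and a spectral gap, almost every initial state converges to the ground state when the step is below a sharp threshold. For generic data and random steps with a non-atomic law, no step restriction is needed, and we determine the exceptional initial states exactly. In particular, for Hartree–Fock with a generic one-body term, every non-stationary state converges almost surely to a local minimizer. Finally, we show that a different choice of update times gives, for small steps $\tau$, a second-order method whose energy error is $O(\tau^2)$ for all time.

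## 1. Introduction

Simulations of electron dynamics in Hartree–Fock theory and hybrid density functional theory spend most of their time applying the Fock exchange operator. After discretization in space, the equation of motion is
$$
\mathrm i\dot P=[A+B,P],\qquad P\in\mathcal D. \tag{1.1}
$$
Here $\mathcal D$ is the set of rank-$n$ orthogonal projectors on $\mathbb C^N$, with $1\le n<N$. The exchange operator $B$ is expensive to apply, while $A$ is cheap but may have a large norm.

The adaptively compressed exchange (ACE) method of Lin [8] replaces $B$ by the rank-$n$ matrix
$$
\underline B[Q]=BV(V^*BV)^{-1}V^*B,\qquad Q=VV^*\in\mathcal D,
$$
which costs $n$ applications of $B$ to build. Lin and Lindsey [9] studied the iteration that sends $Q$ to the lowest $n$-dimensional eigenspace of $A+\underline B[Q]$. They showed that $B\prec0$ implies $\underline B[Q]\succeq B$. From this they derived the monotonicity of the eigenvalues, and convergence for almost every pair $(A,B)$ and almost every initial guess.

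Since $\underline B[P]P=BP$, equation (1.1) is unchanged if $B$ is replaced by $\underline B[P]$. This suggests rebuilding the compression only at times $0=t_0<t_1<\cdots$ and solving
$$
\mathrm i\dot P=\big[A+\underline B[P_k],P\big],\qquad t_k\le t\le t_{k+1},\qquad P_k=P(t_k). \tag{1.2}
$$
We write $\tau_k=t_{k+1}-t_k$ and $P_{k+1}=\mathfrak F_{\tau_k}(P_k)$.

What does (1.2) do over long times? Each step is an exact Schrödinger evolution. No eigenvalue problem is solved, and nothing in the scheme appears to favor low energies. We will see that the inequality $\underline B[Q]\succeq B$ nevertheless turns it into a minimization algorithm.

Let $\mathbf H_N$ denote the Hermitian $N\times N$ matrices, $\|\cdot\|$ the Frobenius norm, and $\|\cdot\|_2$ the spectral norm. We consider two models.

**(L)** The matrices $A,B\in\mathbf H_N$ are constant, $B\prec0$, and the energy is $E(P)=\operatorname{Tr}(HP)$ with $H=A+B$. The eigenvalues of $H$ are $\lambda_1\le\dots\le\lambda_N$, with orthonormal eigenvectors $v_j$. Put
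$$
\lambda_g=\lambda_{n+1}-\lambda_n,\qquad \alpha=\lambda_{\min}(-B),\qquad W=\lambda_N-\lambda_1+\|B\|_2 .
$$
When $\lambda_g>0$, the unique ground state is $P_{\rm g}=\sum_{j\le n}v_jv_j^*$.

**(HF)** The energy is $E(P)=E_{\rm loc}(P)-\frac12\sum_{r,s}K_{rs}|P_{rs}|^2$. Here $E_{\rm loc}$ is real-analytic on $\mathbf H_N$, and $K$ is real symmetric and positive definite with positive entries. In (1.1) and (1.2) we take $A=A(P)=\nabla E_{\rm loc}(P)$ and $B=B(P)=-K\circ P$, the entrywise product. The matrix $\underline B[Q]$ is the compression of $B(Q)$.

A state is *stationary* if the right side of (1.1) vanishes, that is, if it is a critical point of $E$ on $\mathcal D$. The following four theorems describe the behavior of (1.2).

**Theorem 1.1 (Dissipation).** *In both models there is $c_0>0$ such that, for every choice of steps,*
$$
E(P_k)-E(P_{k+1})\ge c_0\|P_{k+1}-P_k\|^2 .
$$
*In (L), each of the $n$ Ritz values of $H$ on $\operatorname{Im}P_k$ is non-increasing in $k$.*

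**Theorem 1.2 (Local convergence).** *In (L), let $\lambda_g>0$ and let the step be a constant $0<\tau<2\pi/W$. Put $e_k=E(P_k)-E(P_{\rm g})$ and $\sigma=\frac2W\sin\frac{\tau W}2$. If $e_0<\lambda_g$, then*
$$
e_k\le\big(1-\alpha\sigma^2(\lambda_g-e_0)\big)^ke_0 .
$$
*If $i\le n<a$ and $\lambda_a$ is simple, then as $\tau\to0$ the Jacobian of $\mathfrak F_\tau$ at $P_{\rm g}$ has an eigenvalue*
$$
\exp\!\big(-\mathrm i\tau\omega-\tfrac12\tau^2\omega d_a+O(\tau^3)\big),\qquad \omega=\lambda_a-\lambda_i,\quad d_a=v_a^*\big(\underline B[P_{\rm g}]-B\big)v_a>0 .
$$

*Remark.* To leading order, the spectral line at frequency $\omega$ thus acquires a spurious full width $\tau d_a\omega$.

**Theorem 1.3 (Global convergence, constant steps).**

*(a) In (L), let $\lambda_g>0$ and $0<\tau<2\pi/W$. Then $P_k\to P_{\rm g}$ for almost every $P_0\in\mathcal D$. The constant $2\pi$ cannot be increased.*

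*(b) In (HF), let $\tau>0$ be sufficiently small. Then $P_k$ converges to a stationary state for every $P_0$. For almost every $P_0$, the Hessian of $E$ on $\mathcal D$ is positive semidefinite at the limit.*

Randomizing the steps, however slightly, removes the step restriction and makes the exceptional set explicit for generic data. For (L) we use the following condition.

**Genericity Assumption.** The eigenvalues of $H$ are simple. The graph on $\{1,\dots,N\}$ that joins $a$ to $b$ when $v_a^*B^{-1}v_b\ne0$ stays connected after any $n$ vertices are deleted.

**Theorem 1.4 (Global convergence, random steps).** *Let the $\tau_k$ be independent, with a common non-atomic law on $(0,\infty)$, and let $P_0\in\mathcal D$ be arbitrary.*

*(a) In (L), impose the Genericity Assumption. If $\operatorname{Im}P_0$ contains none of $v_{n+1},\dots,v_N$, then $P_k\to P_{\rm g}$ almost surely. If it contains one of these vectors, then so does every $\operatorname{Im}P_k$.*

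*(b) In (HF), add a one-body term $\operatorname{Tr}(hP)$ to $E_{\rm loc}$. For all $h\in\mathbf H_N$ outside a null set, which depends neither on $P_0$ nor on the law of the steps, the following holds. If $P_0$ is not stationary, then $P_k$ converges almost surely to a strict local minimizer of $E$.*

*Remark.* The Genericity Assumption holds for almost every pair $(A,B)$ with $B\prec0$, Hermitian or real symmetric. To see this, use $(H,B)$ as coordinates and note that, for fixed $H$, the graph is complete for almost every $B$. Some assumption is needed: if $v_1$ is an eigenvector of $B$, then $P_0v_1=0$ implies $P_kv_1=0$ for all $k$.

### 1.1. Applicability to time propagation

The energy lost by (1.2) also controls its error. This gives an estimate with no explicit dependence on $\|A\|_2$, $N$ or $n$. Let $P_{\rm ex}$ be the solution of (1.1) starting from $P_0$.

**Theorem 1.5 (Accuracy).** *In (L), let the steps be independent exponential variables with mean $\bar\tau$. Then for all $T>0$,*
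$$
\mathbb E\sup_{t\le T}\|P(t)-P_{\rm ex}(t)\|^2\le 2\|B\|_2\,\bar\tau T\,\big(E(P_0)-\min_{\mathcal D}E\big).
$$

The time scale $1/\bar\tau$ cannot be improved in general. The drift can, however, be removed. Algorithm 1 in Section 6 builds each compression slightly ahead of the current state, and switches to it at the moment when switching costs no energy. It still uses one compression per step.

**Theorem 1.6 (Absence of drift).** *In both models there are $\tau_*,C>0$, depending only on the model, with the following property. For $0<\tau\le\tau_*$ and every non-stationary $P_0$, all steps of Algorithm 1 have length in $[2\tau/5,\tau]$, and for all $t\ge0$,*
$$
0\le E(P_0)-E(P(t))\le C\tau^2,\qquad \|P(t)-P_{\rm ex}(t)\|\le C\tau^2e^{Ct}.
$$

### 1.2. Applicability to eigenvalue problems

In (L), consider also the imaginary-time iteration
$$
\operatorname{Im}P_{k+1}=e^{-\tau_k(A+\underline B[P_k])}\operatorname{Im}P_k . \tag{1.3}
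$$
This is the iteration of [9] with an inexact inner eigensolver, run for a time $\tau_k$.

**Theorem 1.7.** *Theorem 1.4(a) also holds for (1.3).*

A statement about almost every initial guess gives no guarantee for a prescribed one, such as the lowest eigenspace of $A$ used in [9, Algorithm 1]. Theorem 1.7 covers that guess for almost every pair, because a fixed proper subspace contains no eigenvector of $A+B$ for almost every $B$. We make no such claim for exact inner solves.

### 1.3. Related work

Jia and Lin [6] use ACE inside an implicit time step and rebuild it until self-consistency, which takes about two to six compressions per step in their examples. Otobe [10] studies numerically the prediction of the compressed operator between exact evaluations. We know of no earlier long-time analysis of (1.2). An energy drift caused by incompletely converged self-consistent fields is known in molecular dynamics [12].

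The closest mechanism appears in quantum algorithms. For $n=1$ and $B$ a multiple of the identity, a step of (1.2) is the evolution under $H$ plus a multiple of the projector onto the initial state, as in the search algorithm of Farhi and Gutmann [3]. Gluza et al. [4] alternate such projector evolutions with forward and backward evolution under $H$. For a small prescribed step, they prove convergence to a unique ground state from any state that overlaps it. Those results concern a single vector and involve no general operator $B$.

The proof of Theorem 1.3 combines Theorem 1.1 with standard tools: the Łojasiewicz inequality [1], and the avoidance of saddle points as in [7, 9]. Theorem 1.4 does not follow from results for additive noise such as [11], because our randomness is one scalar per step and has no effect at a stationary state. Chen, Li and Lu [2] treat noise that vanishes at saddle points, for randomized coordinate descent, using random dynamical systems. We use an elementary irreducibility argument instead. Algorithm 1 is related to force-stepping [5], which integrates a continuous piecewise approximation of the energy exactly.

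All results here are finite-dimensional and assume that the compressed equation is solved exactly between updates. The step thresholds in Theorems 1.2, 1.3 and 1.6 depend on $A$.

### 1.4. Outline of the paper

Section 2 introduces the surrogate energy, and Section 3 proves monotonicity. Sections 4 and 5 contain the local and global convergence analyses. Section 6 treats accuracy and the removal of the drift. The genericity statement for (HF) is proved in the appendix.

## 2. Time-dependent Hartree–Fock-like equations

Model (HF) includes the Hartree–Fock equations on a grid, where $K$ is the discretized interaction kernel and $E_{\rm loc}$ is the sum of the one-body and Hartree energies. To treat both models together, write $E=E_{\rm loc}+E_X$. In (L) this means $E_{\rm loc}(P)=\operatorname{Tr}(AP)$ and $E_X(P)=\operatorname{Tr}(BP)$, and we set $K=0$. Put $Q^\perp=I-Q$ and
$$
D[Q]=\underline B[Q]-B(Q).
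$$
For (L), the next lemma is the Schur complement description in [9, Section 4].

**Lemma 2.1.** *The map $Q\mapsto\underline B[Q]$ is real-analytic on $\mathcal D$, with $D[Q]\succeq0$ and $D[Q]Q=0$. In (L),*
$$
\alpha Q^\perp\preceq D[Q]\preceq\|B\|_2Q^\perp,
$$
*and the inverse of $D[Q]$ on $\operatorname{Im}Q^\perp$ is $-Q^\perp B^{-1}Q^\perp$.*

*Proof.* In (HF), the Schur product theorem gives $-B(Q)\succeq\lambda_{\min}(K)\operatorname{diag}(Q)$. A vector in $\operatorname{Im}Q$ vanishes at every $r$ with $Q_{rr}=0$. Hence in both models $B(Q)\preceq0$ and $V^*B(Q)V\prec0$, so the compression is well defined and analytic. Completing the square gives
$$
x^*D[Q]x=\min_{y\in\operatorname{Im}Q}(x-y)^*\big(-B(Q)\big)(x-y).
$$
This yields $D[Q]Q=0$ and all the inequalities. The last claim is the block inversion formula for $-B$. ∎

Define the *surrogate energy* and the vector field
$$
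E_Q(R)=E_{\rm loc}(R)+E_X(Q)+\operatorname{Tr}\big(\underline B[Q](R-Q)\big),\qquad f_Q(R)=-\mathrm i\big[A(R)+\underline B[Q],R\big].
$$
Since $f_Q(R)=-\mathrm i[\nabla E_Q(R),R]$, the flow of $f_Q$ conserves $E_Q$. The state $\mathfrak F_\tau(Q)$ is obtained by following this flow from $Q$ for time $\tau$, so it is real-analytic in $(\tau,Q)\in\mathbb R\times\mathcal D$. The exact vector field is $f(R)=f_R(R)$. It satisfies $\|f(R)\|=\|\operatorname{grad}E(R)\|$, where the gradient is taken on $\mathcal D$.

For $Y\in\mathbf H_N$, introduce the nonnegative quadratic form
$$
|Y|_Q^2=\operatorname{Tr}\big(D[Q]Y^2\big)+\tfrac12\sum_{r,s}K_{rs}|Y_{rs}|^2 .
$$
The first term comes from compression, and the second from freezing the exchange operator.

**Lemma 2.2.** *For all $Q,R\in\mathcal D$,*
$$
E_Q(R)=E(R)+|R-Q|_Q^2 . \tag{2.1}
$$
*Moreover, $|Y|_Q^2\ge c_0\|Y\|^2$ if $Y=R-Q$, or if $Y$ is tangent to $\mathcal D$ at $Q$. Here $c_0=\alpha/2$ in (L) and $c_0=\frac12\min K_{rs}$ in (HF).*

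*Proof.* Put $Y=R-Q$. The Taylor expansion
$$
E_X(R)=E_X(Q)+\operatorname{Tr}(B(Q)Y)-\tfrac12\sum K_{rs}|Y_{rs}|^2
$$
is exact. Since $D[Q]Q=QD[Q]=0$, we also have $\operatorname{Tr}(D[Q]Y)=\operatorname{Tr}(D[Q]R)=\operatorname{Tr}(D[Q]Y^2)$. This proves (2.1).

The lower bound is immediate in (HF). In (L) it follows from Lemma 2.1, because $\operatorname{Tr}(Q^\perp Y^2)=\frac12\|Y\|^2$ for both kinds of $Y$. ∎

## 3. Energy and eigenvalue monotonicity

*Proof of Theorem 1.1.* Let $Q'=\mathfrak F_\tau(Q)$. Conservation gives $E_Q(Q')=E_Q(Q)=E(Q)$. By Lemma 2.2,
$$
E(Q)-E(Q')=|Q'-Q|_Q^2\ge c_0\|Q'-Q\|^2 . \tag{3.1}
$$

In (L), put $H_Q=H+D[Q]$. We treat real and imaginary time together by writing
$$
\operatorname{Im}Q'=e^{-\zeta\tau H_Q}\operatorname{Im}Q,\qquad\zeta\in\{\mathrm i,1\}.
$$
Let $\rho_G$ denote the Rayleigh quotient of a matrix $G$. For $0\ne u\in\operatorname{Im}Q$ and $u'=e^{-\zeta\tau H_Q}u$,
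$$
\rho_H(u')\le\rho_{H_Q}(u')\le\rho_{H_Q}(u)=\rho_H(u).
$$
The middle relation is an equality for $\zeta=\mathrm i$. For $\zeta=1$ it holds because the $\tau$-derivative of $\rho_{H_Q}(u')$ is minus twice a variance. Since $u\mapsto u'$ is a linear isomorphism onto $\operatorname{Im}Q'$, the Courant–Fischer theorem shows that no Ritz value of $H$ increases. ∎

The same argument applies to the Ritz values of $H_Q$ and gives $E_Q(Q')\le E(Q)$. Hence both conclusions of Theorem 1.1 hold for (1.3) as well.

We also need the length of a real-time step in (L). In an eigenbasis of $H_Q$, with eigenvalue differences $\omega_{ab}$,
$$
(Q'-Q)_{ab}=(e^{-\mathrm i\tau\omega_{ab}}-1)Q_{ab},\qquad [H,Q]_{ab}=[H_Q,Q]_{ab}=\omega_{ab}Q_{ab}. \tag{3.2}
$$
By Lemma 2.1, $|\omega_{ab}|\le W$. Since $\sin x/x$ decreases on $[0,\pi]$, we obtain
$$
\|Q'-Q\|\ge\sigma\|\operatorname{grad}E(Q)\|\qquad\text{for }0<\tau<2\pi/W. \tag{3.3}
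$$

**Example 3.1.** Take $N=2$, $n=1$, $H=\operatorname{diag}(0,1)$ and $B=-I$, so that $W=2$. Put $p=E(Q)$. Then $H_Q=H+Q^\perp$ has eigenvalues $1\pm\sqrt{1-p}$, and $\|[H,Q]\|^2=2p(1-p)$. Equations (3.1) and (3.2) give
$$
p_{k+1}=p_k\cos^2\!\big(\tau_k\sqrt{1-p_k}\big). \tag{3.4}
$$
For any constant step $\tau>\pi=2\pi/W$, the value $p_*=1-\pi^2/\tau^2$ lies in $(0,1)$, and
$$
0\le p_k-p_{k+1}=O\big((p_k-p_*)^2\big)
$$
near $p_*$. If $p_0$ is slightly larger than $p_*$, it follows that $p_k>p_*$ for all $k$. An open set of initial states therefore fails to converge to $P_{\rm g}$. This proves the sharpness assertion in Theorem 1.3(a).

## 4. Local convergence analysis

### 4.1. Linearization

Let $Q_*$ be stationary and put $\mathcal V=\operatorname{Im}Q_*^\perp$. The image of a nearby state is the graph of a linear map $X:\operatorname{Im}Q_*\to\mathcal V$. The state itself is then $Q_*+X+X^*+O(\|X\|^2)$, and its energy is
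$$
E(Q_*)+q(X)+O(\|X\|^3)
$$
for a real quadratic form $q$.

In these coordinates, a real quadratic energy $\phi$ generates the linearized equation $\mathrm i\dot X_{ai}=\partial\phi/\partial\overline{X_{ai}}$. Let $\mathcal A$ and $\mathcal B$ be the real-linear vector fields generated in this way by $q(X)$ and $|X+X^*|_{Q_*}^2$, respectively. By (2.1), a step starting at $X$ is described to first order by
$$
\dot Z=\mathcal AZ+\mathcal B(Z-X),\qquad Z(0)=X .
$$
Hence the Jacobian of $\mathfrak F_\tau$ at $Q_*$ is
$$
J(\tau)=I+\int_0^\tau e^{s(\mathcal A+\mathcal B)}\mathcal A\,ds . \tag{4.1}
$$

In (L) these operators act on each orbital separately. Let $u_1,\dots,u_n$ be orthonormal eigenvectors of $H$ spanning $\operatorname{Im}Q_*$, with eigenvalues $\mu_1\le\dots\le\mu_n$. Put
$$
x_i=Xu_i,\qquad z_i=Zu_i,\qquad M_i=(H-\mu_i)|_{\mathcal V},\qquad S=D[Q_*]|_{\mathcal V}.
$$
Then $q(X)=\sum_ix_i^*M_ix_i$. If $Q$ has coordinate $X$, then $D[Q](u_i+z_i)=D[Q](z_i-x_i)$, which equals $S(z_i-x_i)$ to first order. For both $\zeta=\mathrm i$ and $\zeta=1$, the linearized step is therefore
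$$
\dot z_i=-\zeta M_iz_i-\zeta S(z_i-x_i). \tag{4.2}
$$
Thus $J(\tau)$ is block diagonal. Its $i$th block $J_i(\tau)$ is complex-linear, and is given by (4.1) with $\mathcal A=-\zeta M_i$ and $\mathcal B=-\zeta S$.

In all cases, expanding the inequality of Theorem 1.1 to second order at $Q_*$ gives
$$
q(X)-q(J(\tau)X)\ge2c_0\|J(\tau)X-X\|^2,\qquad\tau\ge0. \tag{4.3}
$$

### 4.2. Convergence rate

*Proof of Theorem 1.2.* Let $\mathbf H$ be the operator on $\bigwedge^n\mathbb C^N$ obtained by applying $H$ to each factor and summing. Its two lowest eigenvalues are $E_{\rm g}=E(P_{\rm g})$ and $E_{\rm g}+\lambda_g$. In the Slater determinant associated with $P_k$, it has mean $E_{\rm g}+e_k$ and variance $\|P_k^\perp HP_k\|^2=\frac12\|[H,P_k]\|^2$.

Taking the expectation of $(\mathbf H-E_{\rm g})(\mathbf H-E_{\rm g}-\lambda_g)\succeq0$, as in Temple's inequality, gives
$$
\tfrac12\|[H,P_k]\|^2\ge e_k(\lambda_g-e_k).
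$$
By (3.1) and (3.3), $e_k-e_{k+1}\ge\alpha\sigma^2e_k(\lambda_g-e_k)$. Since $e_k\le e_0$, the first claim follows.

For the second claim, (4.1) gives
$$
J_i(\tau)=I-\mathrm i\tau\Big(M_i-\tfrac{\mathrm i\tau}2(M_i+S)M_i+O(\tau^2)\Big).
$$
First-order perturbation of the simple eigenvalue $\omega$ of $M_i$ yields the eigenvalue
$$
1-\mathrm i\tau\omega-\tfrac12\tau^2\omega(\omega+d_a)+O(\tau^3),
$$
which is the stated expression. ∎

## 5. Global convergence analysis

In each case we first show that the iterates converge, and then exclude the unstable limits. For constant steps, the states attracted to these limits form a null set. For random steps, a state near an unstable limit has a uniformly positive chance of passing below it, unless the state is exceptional. Monotonicity then prevents its return. In (HF), "below" refers to the energy. In (L) the orbitals decouple by (4.2), and we use the largest Ritz value instead.

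### 5.1. Constant steps

*Proof of Theorem 1.3.* In (HF), the fields $f_Q$ are uniformly Lipschitz, so Gronwall's inequality gives
$$
\mathfrak F_\tau(Q)-Q=\tau f(Q)+O(\tau^2\|f(Q)\|).
$$
Together with (3.3), this shows that in both parts of the theorem there is $c>0$ with
$$
\|\mathfrak F_\tau(Q)-Q\|\ge c\|\operatorname{grad}E(Q)\|\qquad\text{for all }Q\in\mathcal D. \tag{5.1}
$$

*Every orbit converges.* We follow [1]. Let $Q_*$ be a limit point and put $\eta_k=E(P_k)-E(Q_*)\ge0$. If some $\eta_k$ vanishes, the orbit is eventually constant by (3.1). Otherwise we use the Łojasiewicz inequality: there are $\vartheta\in(0,1)$ and $C$ such that $|E-E(Q_*)|^{1-\vartheta}\le C\|\operatorname{grad}E\|$ near $Q_*$. While $P_k$ is in this neighborhood, (3.1) and (5.1) give
$$
\eta_k^\vartheta-\eta_{k+1}^\vartheta\ge\vartheta\eta_k^{\vartheta-1}(\eta_k-\eta_{k+1})\ge c'\|P_{k+1}-P_k\|.
$$
Sum from an index at which $P_k$ is sufficiently close to $Q_*$. The rest of the orbit stays in the neighborhood and has finite length. Thus $P_k\to Q_*$. The limit is a fixed point, and it is stationary by (5.1).

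*Saddle points trap only null sets.* Suppose that $Q_*$ is stationary and that $q$ takes a negative value. Let $\mathcal H$ be the symmetric operator representing $q$, and put $J=J(\tau)$. Expanding (3.1) and (5.1) gives
$$
q(X)-q(JX)\ge c_1\|\mathcal HX\|^2\ge c_2|q(X)|
$$
with $c_1,c_2>0$. If $q(X)<0$, then $|q(J^kX)|$ grows geometrically. So $J$ has an eigenvalue of modulus greater than one.

Split the tangent space as $T^u\oplus T^{cs}$, according to eigenvalues of modulus $>1$ and $\le1$. Choose $\varepsilon>0$ and norms on the two summands such that $J$ expands $T^u$ by at least $1+3\varepsilon$ and $T^{cs}$ by at most $1+\varepsilon$. Use the maximum norm on the sum. Let $\mathcal U$ be a closed coordinate ball about $Q_*$ on which $\mathfrak F_\tau-J$ is $\varepsilon$-Lipschitz.

If two points of $\mathcal U$ differ by $(x,y)$ with $|x|\ge|y|$, then their images differ by $(x',y')$ with
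$$
|x'|\ge(1+2\varepsilon)|x|\ge|y'|.
$$
Two distinct such points cannot both remain in $\mathcal U$ forever. The closed set of points that do remain therefore meets each translate of $T^u$ at most once. By Fubini's theorem it is null.

*Preimages of null sets are null.* The maps $\mathfrak F_s$, $0\le s\le\tau$, give a homotopy from the identity to $\mathfrak F_\tau$. Hence $\mathfrak F_\tau$ has degree one and is onto. By Sard's theorem, its Jacobian is nonsingular somewhere. Since the map is analytic and $\mathcal D$ is connected, the Jacobian is nonsingular outside a closed null set. There the map is a local diffeomorphism, so preimages of null sets are null.

Now cover the stationary states at which $q$ takes a negative value by the interiors of countably many balls $\mathcal U$. An orbit converging to such a state eventually stays in one of these balls. The initial states of these orbits therefore form a null set. This proves (b).

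In (L), $q\ge0$ means that every $M_i$ is positive semidefinite. Since $\lambda_g>0$, this forces $Q_*=P_{\rm g}$. Together with Example 3.1, this proves (a). ∎

### 5.2. Random products of Jacobians

For the rest of this section, the steps are as in Theorem 1.4, and $\tau$ denotes a variable with their common law. We repeatedly use the following fact. A real-analytic function on $\mathbb R$ that is not identically zero has countably many zeros, so it is almost surely nonzero at $\tau$.

**Lemma 5.1 (Escape).** *Let $\mathcal A,\mathcal B$ be linear operators on a finite-dimensional real or complex inner product space. Suppose that $\mathcal A$ is invertible and that the two operators have no common invariant subspace other than zero and the whole space. Define $J$ by (4.1). Let $q$ be a real quadratic form that takes a negative value and satisfies (4.3).*

*Then there are $m\ge1$ and $T,\delta>0$ such that, for every unit vector $x$,*
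$$
\mathbb P\Big(\tau_0,\dots,\tau_{m-1}\le T,\ \ q\big(J(\tau_{m-1})\cdots J(\tau_0)x\big)<-\delta\Big)\ge\delta .
$$

*Proof.* Write $x^{(k)}=J(\tau_{k-1})\cdots J(\tau_0)x$, and put
$$
\Sigma(x)=\sum_{k\ge0}\mathbb E\|x^{(k)}\|^2,\qquad \mathcal L=\{x:\Sigma(x)<\infty\}.
$$
The set $\mathcal L$ is a linear subspace. We first show that it is zero.

Let $x\in\mathcal L$. The identity $\Sigma(x)=\|x\|^2+\mathbb E\,\Sigma(J(\tau)x)$ shows that $J(\tau)x\in\mathcal L$ almost surely. By analyticity, $J(s)x\in\mathcal L$ for all $s$. Thus $\mathcal L$ is invariant under
$$
J'(0)=\mathcal A\qquad\text{and}\qquad J''(0)=(\mathcal A+\mathcal B)\mathcal A .
$$
As $\mathcal A$ is invertible, $\mathcal A\mathcal L=\mathcal L$, so $\mathcal L$ is also invariant under $\mathcal B$. If $q(y)<0$, then (4.3) gives $q(y^{(k)})\le q(y)<0$ for all $k$, so $y\notin\mathcal L$. Hence $\mathcal L$ is not the whole space, and $\mathcal L=\{0\}$.

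Next, the function $x\mapsto\mathbb E\min(1,\|J(\tau)x-x\|^2)$ is continuous. It is positive on the unit sphere, because $J'(0)x\ne0$. Consequently there is $c>0$ such that $\mathbb E\|J(\tau)x-x\|^2\ge c\|x\|^2$ for all $x$.

Suppose that $q(x^{(k)})\ge0$ almost surely for all $k$. Summing (4.3) and taking expectations gives $2c_0c\,\Sigma(x)\le q(x)$, so $x\in\mathcal L$ and $x=0$. For each unit vector $x$, the event in the lemma therefore has positive probability for some $m,T,\delta$.

By Fatou's lemma, this probability is lower semicontinuous in $x$. Finitely many triples $(m,T,\delta)$ thus cover the unit sphere, with probabilities bounded below. Take the largest $m$ and $T$ among them. Additional steps cannot increase $q$, and each is at most $T$ with positive probability. A sufficiently small $\delta$ then works for all $x$. ∎

### 5.3. Genericity

**Lemma 5.2.** *Under the Genericity Assumption, (L) has finitely many stationary states. At each stationary state $Q_*\ne P_{\rm g}$, Lemma 5.1 applies on the complex space $\mathcal V$, with $\mathcal A=-\zeta M_n$, $\mathcal B=-\zeta S$ and the form $x\mapsto x^*M_nx$.*

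*Proof.* The image of a stationary state is spanned by $n$ of the vectors $v_j$, and $\mathcal V$ is spanned by the others. In particular $M_n$ is invertible. If $Q_*\ne P_{\rm g}$, then $u_n=v_j$ for some $j>n$, and $\mathcal V$ contains some $v_a$ with $a\le n$. So $M_n$ has a negative eigenvalue.

A subspace invariant under $M_n$ is spanned by some of the $v_a$. If it is invariant under $S$, it is invariant under $S^{-1}$, whose entries are $-v_a^*B^{-1}v_b$ by Lemma 2.1. Connectivity of the graph forces the subspace to be zero or $\mathcal V$. Finally, the required inequality is (4.3) with $x_1=\dots=x_{n-1}=0$. ∎

**Lemma 5.3.** *In (HF), for almost every added one-body term $h\in\mathbf H_N$, the following holds at every stationary state. The form $q$ is nondegenerate, and $\mathcal A,\mathcal B$ have no nontrivial common invariant real subspace. In particular, $\mathcal A$ is invertible and there are finitely many stationary states.*

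*Proof.* See Appendix A. ∎

### 5.4. Random steps

*Proof of Theorems 1.4 and 1.7.* In (HF), fix $h$ as in Lemma 5.3. Call a state *admissible* if, in (L), its image contains none of $v_{n+1},\dots,v_N$, or if, in (HF), it is not stationary.

*Step 1: convergence.* The function $g(Q)=\mathbb E\|\mathfrak F_\tau(Q)-Q\|^2$ is continuous. If $g(Q)=0$, then $\mathfrak F_s(Q)=Q$ for all $s$ by analyticity, and differentiating at $s=0$ shows that $Q$ is stationary.

By Theorem 1.1, $\sum_k\|P_{k+1}-P_k\|^2$ is bounded by a constant. Hence $\mathbb E\sum_kg(P_k)<\infty$, and almost surely every limit point of $P_k$ is stationary. There are finitely many stationary states and $\|P_{k+1}-P_k\|\to0$. So $P_k$ converges almost surely to one of them.

*Step 2: admissibility is preserved.* In (L), if $v_j\in\operatorname{Im}Q$, then $H_Qv_j=\lambda_jv_j$, so $v_j\in\operatorname{Im}\mathfrak F_s(Q)$ for all $s$. This proves the last assertion of Theorem 1.4(a).

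If $v_j\notin\operatorname{Im}Q$, the analytic function $s\mapsto\|\mathfrak F_s(Q)^\perp v_j\|^2$ is nonzero at $s=0$, and hence almost surely nonzero at $\tau$. In (HF), apply the same reasoning to $s\mapsto\|f(\mathfrak F_s(Q))\|^2$. Thus, if $P_0$ is admissible, almost surely every $P_k$ is admissible.

*Step 3: a uniform chance of escape.* Let $Q_*$ be a stationary state other than $P_{\rm g}$ in (L), or one that is not a strict local minimizer in (HF). Take $m,T,\delta$ from Lemma 5.1, which applies by Lemma 5.2 or Lemma 5.3. We claim that $Q_*$ has a neighborhood $\mathcal U$ such that, from every admissible state in $\mathcal U$, the probability of converging to $Q_*$ is at most $1-\delta$.

Let $X$ be the coordinate of the starting state, and let $Z$ be the coordinate after $m$ steps of length at most $T$. All error terms below are uniform over such steps.

In (HF), $X\ne0$ and $Z=J(\tau_{m-1})\cdots J(\tau_0)X+O(\|X\|^2)$. With probability at least $\delta$, the energy after $m$ steps is therefore at most
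$$
E(Q_*)-\delta\|X\|^2+O(\|X\|^3).
$$
For small $X$ this is less than $E(Q_*)$, and convergence to $Q_*$ is then impossible.

In (L), we have $u_n=v_j$ with $j>n$. The image of the starting state contains $v_j$ exactly when $x_n=0$. So admissibility gives $x_n\ne0$. Moreover, by Step 2, the smooth function $z_n$ of $X$ vanishes on $\{x_n=0\}$. It follows that
$$
z_n=J_n(\tau_{m-1})\cdots J_n(\tau_0)x_n+O(\|X\|\,\|x_n\|).
$$
In particular $\|z_n\|=O(\|x_n\|)$. With probability at least $\delta$,
$$
z_n^*M_nz_n\le\big(-\delta+O(\|X\|)\big)\|x_n\|^2 . \tag{5.2}
$$

In the basis $u_i+z_i$ of the new image, the form $H-\mu_n$ has the matrix
$$
\operatorname{diag}(\mu_1-\mu_n,\dots,\mu_{n-1}-\mu_n,0)+Z^*M_nZ .
$$
For small $X$, its leading block of order $n-1$ is uniformly negative definite. The Schur complement of that block is $z_n^*M_nz_n+O(\|X\|^2\|x_n\|^2)$, which is negative by (5.2). So the whole matrix is negative definite, and all Ritz values are strictly below $\mu_n$. They never increase again, and convergence to $Q_*$ is impossible. The claim is proved.

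*Step 4: conclusion.* Let $P_0$ be admissible and let $\Omega_*$ be the event $P_k\to Q_*$. By Steps 2 and 3, almost surely on $\Omega_*$ we have
$$
\mathbb P(\Omega_*\mid\tau_0,\dots,\tau_{k-1})\le1-\delta
$$
for all large $k$. By Lévy's zero–one law, these conditional probabilities tend to one almost surely on $\Omega_*$. Hence $\mathbb P(\Omega_*)=0$. There are finitely many such $Q_*$, and Step 1 completes the proof. ∎

*Remark.* The randomness is essential. Take $n=1$, $N\ge3$, simple eigenvalues and a small constant step. The expansion in Section 4.2 shows that $v_2v_2^*$ is a hyperbolic fixed point with a nontrivial stable manifold. This manifold contains admissible states.

## 6. Accuracy and removal of the drift

### 6.1. An error bound from the energy loss

*Proof of Theorem 1.5.* Put $D(t)=D[P_k]$ for $t_k\le t<t_{k+1}$, so that $\mathrm i\dot P=[H,P]+[D,P]$. Since $0\preceq D\preceq\|B\|_2$,
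$$
\|[D,P]\|^2=2\|P^\perp DP\|^2\le2\|B\|_2\operatorname{Tr}(DP).
$$
The exact evolution preserves the Frobenius norm. Duhamel's formula and the Cauchy–Schwarz inequality therefore give
$$
\sup_{t\le T}\|P(t)-P_{\rm ex}(t)\|^2\le2\|B\|_2T\int_0^\infty\operatorname{Tr}\big(D(t)P(t)\big)\,dt .
$$

By (3.1), the function $\ell(s)=\operatorname{Tr}(D[Q]\mathfrak F_s(Q))$ equals $E(Q)-E(\mathfrak F_s(Q))$. For an exponential variable $\tau$,
$$
\mathbb E\int_0^\tau\ell(s)\,ds=\int_0^\infty e^{-s/\bar\tau}\ell(s)\,ds=\bar\tau\,\mathbb E\,\ell(\tau).
$$
Apply this conditionally on each $P_k$ and sum over $k$. The energy losses telescope, giving
$$
\mathbb E\int_0^\infty\operatorname{Tr}(DP)\,dt\le\bar\tau\big(E(P_0)-\min_{\mathcal D}E\big).\qquad∎
$$

To see that the time scale is sharp, take Example 3.1 with $p_0=\frac12$ and $\bar\tau\le\frac12$. By (3.4),
$$
\mathbb E[p_k-p_{k+1}\mid p_k]=\frac{2\bar\tau^2p_k(1-p_k)}{1+4\bar\tau^2(1-p_k)}\ge\frac{\bar\tau^2}2p_k .
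$$
After $\lceil4/\bar\tau^2\rceil$ steps, whose mean total length is about $4/\bar\tau$, the expected energy is at most $e^{-2}/2$. The exact energy is still $\frac12$.

### 6.2. Switching without loss

By (2.1), an update in (1.2) lowers the surrogate energy by $|P_{k+1}-P_k|_{P_k}^2$. To avoid this loss, we switch at a point where the old and new surrogate energies agree.

**Algorithm 1.** Fix $\tau>0$, and set $Q_0=P_0$ and $t_0=0$. For $k=0,1,\dots$:

1. Solve $\dot R=f_{Q_k}(R)$ with $R(0)=P_k$ on $[0,\tau]$.
2. Set $Q_{k+1}=R(\tau)$ and build $\underline B[Q_{k+1}]$.
3. Let $s_k$ be the first $s\in[0,\tau]$ with $E_{Q_{k+1}}(R(s))\le E_{Q_k}(P_k)$.
4. Set $P(t_k+s)=R(s)$ for $0\le s\le s_k$. Put $P_{k+1}=R(s_k)$ and $t_{k+1}=t_k+s_k$.

The time $s_k$ exists, because the inequality holds at $s=\tau$ by (2.1). Line 3 needs no further application of $B$. Indeed, $E_X(Q)$ equals $\operatorname{Tr}(\underline B[Q]Q)$ in (L), and half of this in (HF).

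*Proof of Theorem 1.6.* Let $L$ be a Lipschitz constant of $f_Q(R)$ in each of $Q$ and $R$, and assume $L\tau\le1/35$. All implied constants depend only on the model.

Put $F_k=f(P_k)$. We show by induction, for small $\tau$, that $F_k\ne0$ and that there is $a_k\in[0,3\tau/5]$ with
$$
\|Q_k-P_k-a_kF_k\|\le14L\tau^2\|F_k\| . \tag{6.1}
$$
For $k=0$, take $a_0=0$.

Assume (6.1). Then $\|Q_k-P_k\|\le\tau\|F_k\|$. We also have
$$
\|\dot R-F_k\|\le L\big(\|Q_k-P_k\|+\|R-P_k\|\big).
$$
A continuity argument now gives, on $[0,\tau]$,
$$
\|R(s)-P_k\|\le2\tau\|F_k\|,\qquad\|\dot R(s)-F_k\|\le3L\tau\|F_k\| . \tag{6.2}
$$
Hence
$$
R(s)-Q_k=(s-a_k)F_k+O(\tau^2\|F_k\|),\qquad R(s)-Q_{k+1}=(s-\tau)F_k+O(\tau^2\|F_k\|).
$$
The quadratic forms $|\cdot|_{Q_k}^2$ and $|\cdot|_{Q_{k+1}}^2$ differ from $|\cdot|_{P_k}^2$ by $O(\tau)$. Also $|F_k|_{P_k}^2\ge c_0\|F_k\|^2$, by Lemma 2.2. Therefore (2.1) gives
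$$
E_{Q_{k+1}}(R(s))-E_{Q_k}(R(s))=\big((\tau-a_k)(\tau+a_k-2s)+O(\tau^3)\big)\,|F_k|_{P_k}^2 .
$$
The term $E_{Q_k}(R(s))$ is constant in $s$, and $\tau-a_k\ge2\tau/5$. For small $\tau$ we conclude that
$$
s_k=\tfrac12(\tau+a_k)+O(\tau^2)\ge2\tau/5 , \tag{6.3}
$$
and that equality holds in line 3 at $s=s_k$.

Set $a_{k+1}=\tau-s_k\in[0,3\tau/5]$. Since $f$ is $2L$-Lipschitz, $\|F_{k+1}-F_k\|\le4L\tau\|F_k\|$. In particular $\|F_{k+1}\|\ge\frac12\|F_k\|>0$. Using (6.2),
$$
\|Q_{k+1}-P_{k+1}-a_{k+1}F_{k+1}\|\le7L\tau^2\|F_k\|\le14L\tau^2\|F_{k+1}\| .
$$
This closes the induction.

The surrogate energy is thus constant within each step and unchanged at each switch. For $t_k\le t\le t_{k+1}$, it follows that
$$
E(P_0)-E(P(t))=|P(t)-Q_k|_{Q_k}^2\in[0,C\tau^2].
$$

It remains to prove the error estimate. Within a step, the defect is
$$
\dot R-f(R)=-\mathrm i\big[\underline B[Q_k]-\underline B[R],R\big]=(a_k-s)G_k+O(\tau^2),
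$$
where $G_k$ is bounded and independent of $s$. So $R$ stays within $O(\tau^2)$ of the exact solution started at $P_k$. At the end of the step, their difference is
$$
\tfrac12s_k(2a_k-s_k)G_k+O(\tau^3).
$$
By (6.3),
$$
2a_k-s_k=\tfrac32\big(a_k-\tfrac\tau3\big)+O(\tau^2),\qquad a_{k+1}-\tfrac\tau3=-\tfrac12\big(a_k-\tfrac\tau3\big)+O(\tau^2).
$$
The local error of step $k$ is therefore $O(2^{-k}\tau^2+\tau^3)$. At most $5t/(2\tau)$ steps are completed by time $t$, and the exact flow amplifies errors by at most $e^{2Lt}$. Summing the local errors finishes the proof. ∎

## Appendix A. Proof of Lemma 5.3

Let $E$ denote the energy before $h$ is added, and consider
$$
\mathcal Z=\{(Q,F)\in\mathcal D\times\mathbf H_N:[F,Q]=0\}.
$$
This is a vector bundle over $\mathcal D$. It is a connected real-analytic manifold of dimension $2n(N-n)+n^2+(N-n)^2=N^2$. A state $Q$ is stationary for $E+\operatorname{Tr}(h\,\cdot)$ exactly when $h=F-\nabla E(Q)$ for some $(Q,F)\in\mathcal Z$.

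Call $(Q,F)$ *good* if $\mathcal A$ is invertible and $\mathcal A,\mathcal B$ generate the full algebra of operators on the complexified tangent space. At a good point, $q$ is nondegenerate and there is no nontrivial common invariant subspace.

Both requirements are rank conditions on matrices that depend analytically on $(Q,F)$, since words of bounded length span the generated algebra. The good set is therefore open, and its complement is either null or all of $\mathcal Z$. The smooth map $(Q,F)\mapsto F-\nabla E(Q)$ joins manifolds of equal dimension, so it sends null sets to null sets. It suffices to find one good point.

Choose an orthonormal basis $u_1,\dots,u_N$ of $\mathbb C^N$, and set
$$
Q=\sum_{i\le n}u_iu_i^*,\qquad F=\gamma\sum_{p=1}^N\varepsilon_pu_pu_p^* .
$$
Choose the $\varepsilon_p$ so that the numbers $\pm(\varepsilon_a-\varepsilon_i)$, for $i\le n<a$, are all distinct. Write $X=\sum X_{ai}u_au_i^*$, and use $X_{ai}$ and $\overline{X_{ai}}$ as coordinates on the complexified tangent space.

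The operator $\mathcal B$ depends only on $Q$. The operator $\mathcal A$ is $X\mapsto-\mathrm i[F,X]$ plus an operator that depends only on $Q$. As $\gamma\to\infty$, the operator $\gamma^{-1}\mathcal A$ thus tends to a diagonal matrix with the distinct nonzero entries $\mp\mathrm i(\varepsilon_a-\varepsilon_i)$.

Polynomials in this diagonal matrix give all coordinate projections. Together with $\mathcal B$, they generate the full algebra if the directed graph of nonzero entries of $\mathcal B$ is strongly connected. In that case $(Q,F)$ is good for large $\gamma$, by openness. It remains to choose the basis so that this graph is strongly connected.

In the grid basis,
$$
|X+X^*|_Q^2=\operatorname{Tr}(X^*D[Q]X)+\sum_{r,s}K_{rs}|X_{rs}|^2+\operatorname{Re}\sum_{r,s}K_{rs}X_{rs}X_{sr}.
$$
Only the last term couples a coordinate $X_{ai}$ to a conjugate coordinate $\overline{X_{bj}}$. It does so in both directions whenever
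$$
\kappa_{ai,bj}=\sum_{r,s}K_{rs}\,u_a(r)\overline{u_j(r)}\,u_b(s)\overline{u_i(s)}
$$
is nonzero. Strong connectivity follows if all the numbers $\kappa_{ai,ai}$, $\kappa_{ai,bi}$ and $\kappa_{ai,aj}$ are nonzero. Each is a real-analytic function on the connected group $U(N)$, so we need only show that none vanishes identically.

For real vectors $u,v$, put $\beta(u,v)=(u\circ v)^TK(u\circ v)\ge0$. Choose real orthonormal vectors $u,v$ with $u\circ v\ne0$. Then $\beta(u,v)>0$, since $K\succ0$. Taking $u_i=u$ and $u_a=v$ gives $\kappa_{ai,ai}=\beta(u,v)>0$.

If $a\ne b$, choose a real unit vector $w$ orthogonal to $u$ and $v$. Taking $u_i=u$ and $u_a,u_b=(v\pm\mathrm iw)/\sqrt2$ gives
$$
\kappa_{ai,bi}=\tfrac12\big(\beta(u,v)+\beta(u,w)\big)>0 .
$$
If $i\ne j$, taking $u_a=u$ and $u_i,u_j=(v\pm\mathrm iw)/\sqrt2$ gives the same value for $\kappa_{ai,aj}$. A good point therefore exists.

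Finally, nondegenerate stationary states are isolated. Since $\mathcal D$ is compact, there are finitely many of them when all are nondegenerate. ∎
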